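# How many discoveries does an unknown π₀ cost? A sharp bound for independent P-values with a monotone density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Estimators of $\pi_0$, the probability that a gene is unmodified, are usually tuned and ranked by mean square error. Their main use, however, is to gain discoveries while controlling the false discovery rate (FDR). We ask how many discoveries must be given up because $\pi_0$ is unknown.

**Results:** We consider $m$ independent P-values with a non-increasing density $f$. The reference is the Benjamini–Hochberg procedure that knows $f(1)$, the identifiable upper bound of $\pi_0$. Under a smoothness condition and a concavity condition on its power curve, we determine the smallest expected loss of true discoveries over all procedures that control the FDR in finite samples. The loss is bounded if $f$ is constant near 1, and otherwise we obtain its exact asymptotic value. It is attained by averaging transformed P-values, with a transformation that balances the variance against the bias rather than its square.

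If $f(1-v)-f(1)\sim cv^\beta$, the loss has order $m^{1/(\beta+1)}$. For two-sided t-tests this is $m^{1/3}$, whereas every valid plug-in procedure whose estimator has the usual mean square error $O(m^{-4/5})$ loses at least order $m^{3/5}$. When the power law holds with a polynomial remainder, a data-driven procedure attains the optimal order, and also the optimal constant if $\pi_0=f(1)$. Without a power law, the best factor within which one procedure can approach the bound at every such density is $m^{1/3}$, up to $\sqrt{\log m}$.

## 1 INTRODUCTION

A comparative expression study tests thousands of hypotheses at once, and its gene list is commonly selected by the procedure of Benjamini and Hochberg (1995), denoted BH below. For independent tests, BH at level $\alpha$ has FDR $\pi_0\alpha$. Running it at level $\alpha/\hat\pi_0$ recovers part of the unused error rate, and this has motivated many estimators of $\pi_0$.

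Dalmasso et al. (2005) proposed to estimate $\pi_0$ by an average of transformed P-values. Their estimator, LBE, uses the transformation $[-\ln(1-p)]^n/n!$. Raising $n$ lowers the bias and raises the variance bound $\{\binom{2n}{n}-1\}/m$. They chose $n$ by fixing a ceiling on this bound, and acknowledged that the ceiling is arbitrary. Three questions remain. What is the right exchange rate between bias and variance? Which transformation is best? Could a procedure of some entirely different form do better?

Later work has established finite-sample FDR control for several such estimators. It covers Storey's estimator (Storey et al., 2004), LBE with $n=1$ (Zeisel et al., 2011) and bounded non-decreasing transformations (Meah and Döhler, 2026). Ignatiadis et al. (2026) give small uniform improvements of these procedures. On the side of power, Neuvial (2013) chose bandwidths by mean square error and derived limit theorems at the resulting nonparametric rates. Gao and Roquain (2026) proved that min-Storey procedures have nearly the best power among plug-in procedures, for general alternatives. Heller and Rosset (2021) and Nie and Wu (2023) studied optimal FDR control when the model is known. To our knowledge, none of these works determines the loss that is unavoidable when $\pi_0$ is unknown.

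In this paper we determine that loss for independent P-values with a non-increasing density, under conditions (R) and (C) below. The lower bound holds at each fixed model and for every procedure with finite-sample FDR control, even one designed for that model. Averages of transformed P-values attain it. It also shows that tuning for estimation accuracy has a polynomial cost in expected discoveries.

Section 2 sets out the framework and Section 3 gives a class of valid procedures. Section 4 contains the main theorem. Section 5 gives a data-driven procedure and the limits of adaptation. Examples and a discussion follow, and the proofs are in the Appendix.

## 2 GENERAL FRAMEWORK

Let $(H_i,P_i)$, $i=1,\dots,m$, be independent and identically distributed, with $\Pr(H_i=0)=\pi_0$. The P-value is uniform given $H_i=0$ and has a non-increasing density $f_1$ given $H_i=1$. Its marginal density $f=\pi_0+(1-\pi_0)f_1$ is taken left-continuous, with distribution function $F$. We call $(\pi_0,f)$ a *model* and write
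$$\bar\pi=f(1)\ge\pi_0,\qquad \Delta=f-\bar\pi .$$
The P-values have the same law in the models $(\pi_0,f)$ and $(\bar\pi,f)$.

A *procedure* is any rule, possibly randomized, that selects a set $\mathcal R$ of hypotheses from the P-values. It makes $R$ discoveries, $V$ of them false, and $\mathrm{FDR}=E[V/\max(R,1)]$. Fix $\alpha\in(0,1)$.

- A procedure is **valid** if $\mathrm{FDR}\le\alpha$ in every model.
- It is **strongly valid** if $\mathrm{FDR}\le\alpha$ whenever the null P-values are uniform, mutually independent and independent of the others.

Our lower bounds need only validity, and all the procedures we construct are strongly valid.

Let $\hat F$ be the empirical distribution function. BH($a$) rejects the P-values not exceeding $\hat t=\max\{t:t\le a\hat F(t)\}$, and $\hat t=aR/m$. Assume $\alpha<\bar\pi$. Our reference is the oracle BH($a_*$), where $a_*=\alpha/\bar\pi$. The first condition is that its limiting threshold is regular.

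**(R)** The equation $t=a_*F(t)$ has a root $t_*\in(0,1)$, $f$ is continuously differentiable near $t_*$, and $f'(t_*)<0$.

Put $r_*=F(t_*)$, $u_*=r_*-\pi_0t_*$ and $s=a_*f(t_*)$. Condition (R) gives $s<1$ and $f(t_*)>\bar\pi$. For a constant $\kappa\ge0$, the **loss** of a procedure is
$$\mathcal L_m=mu_*-E(R-V)+\frac{\kappa}{m}E(R-mr_*)^2. \tag{1}$$
The oracle has $\mathcal L_m=O(1)$ (Appendix 8.2). In the main case $\kappa=0$, the loss is therefore the expected number of true discoveries lost relative to the oracle, up to a bounded term. A positive $\kappa$ adds a charge for instability in the length of the list.

Define
$$u(t)=F(t)-\pi_0t-\kappa\{F(t)-r_*\}^2,\qquad x(t)=\frac{t}{a_*F(t)}-1,\qquad x(0)=-1.$$
Thus $x(t)$ is the relative change of level that moves the limiting BH threshold to $t$. Implicit differentiation of $t=aF(t)$ gives, as $t\to t_*$,
$$u(t)=u_*+Ax(t)-Bx(t)^2+o(x(t)^2), \tag{2}$$
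where
$$A=\frac{t_*\{f(t_*)-\pi_0\}}{1-s}>0,\qquad B=-\frac{t_*^2f'(t_*)(1-a_*\pi_0)}{2(1-s)^3}-\frac{sA}{1-s}+\frac{\kappa s^2r_*^2}{(1-s)^2}. \tag{3}$$
The second condition is that the power curve lies below its tangent.

**(C)** $B>0$, and $J(t):=u(t)-Ax(t)<u_*$ for every $t\in[0,1]\setminus\{t_*\}$.

Some such condition is needed for BH to be the right reference. If the tangent is crossed, a procedure that knows the model can gain order $m$ discoveries by randomizing between thresholds (Nie and Wu, 2023).

Section 6 verifies (C) with $\kappa=0$ in standard examples. Under (R) it always holds for large $\kappa$. Indeed, for $\kappa=0$ the difference $J(t)-u_*$ is at most a constant times $(t-t_*)^2$, while $|F(t)-r_*|\ge\bar\pi|t-t_*|$.

## 3 A GENERAL CLASS OF VALID PROCEDURES

A *transformation* is a function $\varphi\ge0$ on $[0,1]$ with $\int\varphi=1$ and $\|\varphi\|^2=\int\varphi^2<\infty$. Its corrected estimator is
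$$\hat\pi(\varphi)=\frac1m\Big\{\|\varphi\|^2+\sum_{i=1}^m\varphi(P_i)\Big\}. \tag{4}$$

**Theorem 1.**

*(a) If $\varphi$ is non-decreasing, BH($\alpha/\hat\pi(\varphi)$) is strongly valid.*

*(b) Fix $\lambda\in(0,1)$. Let a level $a_0\in(0,\lambda]$ and a transformation $\varphi$ vanishing on $[0,\lambda]$ be computed from the restriction of $\hat F$ to $[0,\lambda]$. Let $\hat\tau$ be the threshold of BH($a_0$). Suppose that $a_0$ and $\varphi$ do not change when a P-value is moved within $[0,\hat\tau]$. Then BH($\min\{a_0,\alpha/\hat\pi(\varphi)\}$) is strongly valid.*

Part (a) covers every member of the LBE family, with correction $\binom{2n}{n}$. It recovers the result of Zeisel et al. (2011) for $n=1$, and lowers the correction $\sup\varphi$ of Meah and Döhler (2026) to $\|\varphi\|^2$. Part (b) lets the data choose the transformation. Related devices appear in Heesen and Janssen (2016), Gao (2023) and Gao and Roquain (2026).

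## 4 THE SMALLEST POSSIBLE LOSS

The bias $\int\varphi\Delta$ lowers the level, and by (2) this costs power linearly. The variance, roughly $\bar\pi\|\varphi\|^2/m$, costs power through the curvature $B$. This leads to the quantity
$$D_m=\frac1{\bar\pi}\min_\varphi\Big\{Am\int\varphi\Delta+B\|\varphi\|^2\Big\}. \tag{5}$$
Put $\omega=2B/A$. The minimum is reached (Appendix 8.3) at
$$\varphi_m=\frac m\omega(\theta_m-\Delta)_+,\qquad\text{where }\theta_m\text{ solves }\int(\theta_m-\Delta)_+=\frac\omega m. \tag{6}$$

**Theorem 2.** *Fix a model satisfying (R) and (C). Let $\mathcal L_m^*$ be the infimum of its loss over all valid procedures.*

*(a) If $f$ is constant near 1, then $\mathcal L_m^*$ and $D_m$ are bounded.*

*(b) Otherwise $D_m\to\infty$ and*
$$\mathcal L_m^*/D_m\to1 .$$
*The procedure of Theorem 1(b), with $\varphi_m$ and any fixed $a_0=\lambda\in(a_*,1)$, has $\mathcal L_m/D_m\to1$.*

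*(c) If $\Delta(1-v)\sim cv^\beta$ as $v\to0$, with $c,\beta>0$, then*
$$\mathcal L_m^*\sim\frac{\beta+1}{(2\beta+1)\bar\pi}\Big\{\frac{2(\beta+1)B}{\beta}\Big\}^{\beta/(\beta+1)}(Acm)^{1/(\beta+1)}. \tag{7}$$

The lower bound combines the Lagrangian of the testing problem with a change of measure in the style of Chapman and Robbins (1951). Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023) use such arguments in estimation. Here the competing model is obtained by filling $f$ up to the height $\bar\pi+\theta_m$. The part that is filled in is proportional to $\varphi_m$, which is why the constants match.

Under the power law, the optimal transformation is supported within a distance of order $m^{-1/(\beta+1)}$ of 1. The bandwidth that minimizes the mean square error of Storey's estimator has the larger order $m^{-1/(2\beta+1)}$, and gives an error of order $m^{-2\beta/(2\beta+1)}$. The next result shows that no valid procedure can serve both aims. It does not need (C).

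**Theorem 3.** *Assume (R) and $\Delta(1-v)\sim cv^\beta$, with $c,\beta>0$. Let $v_m\ge m^{-2\beta/(2\beta+1)}$ and $v_m=o(m^{-\beta/(\beta+1)})$. Any sequence of valid procedures with $E(R/m-r_*)^2\le v_m$ satisfies*
$$\liminf_m\frac{\mathcal L_m}{m(mv_m)^{-\beta}}>0 .$$
*In particular, suppose that BH($\alpha/\hat\pi$) is valid for some estimator $\hat\pi$ with $E(\hat\pi-\bar\pi)^2=O(m^{-2\beta/(2\beta+1)})$. Then its loss is at least of order $m^{(\beta+1)/(2\beta+1)}$.*

## 5 PROPOSED PROCEDURE

The transformation (6) depends on the model. It can be learned under the following condition.

**(P)** $\Delta(1-v)=cv^\beta\{1+O(v^\delta)\}$ as $v\to0$, for some unknown $c,\beta,\delta>0$.

For $m\ge7$, put $\eta=\exp(-\sqrt{\log m})$ and $\lambda=1-\eta$.

1. Compute $S_j=\{1-\hat F(1-2^j\eta)\}/(2^j\eta)$ for $j=0,1,2$, and
$$\hat\beta=\log_2\frac{S_2-S_1}{S_1-S_0},\qquad \hat c=\frac{(\hat\beta+1)(S_1-S_0)}{(2^{\hat\beta}-1)\eta^{\hat\beta}} .$$

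2. Let $a_0=\min\{1-4\eta,\ (1+1/\log m)\alpha/S_0\}$, and let $\hat\tau$ be the threshold of BH($a_0$). Compute $\hat\omega=2\hat B/\hat A$ from (3), replacing $t_*,a_*,r_*,\pi_0$ by $\hat\tau,a_0,\hat F(\hat\tau),S_0$. Replace $f(t_*)$ and $f'(t_*)$ by
$$\frac{\hat F(\hat\tau+\eta)-\hat F(\hat\tau)}{\eta}\quad\text{and}\quad\frac{\hat F(\hat\tau+2\eta)-2\hat F(\hat\tau+\eta)+\hat F(\hat\tau)}{\eta^2}.$$

3. Set
$$\hat h=\Big\{\frac{(\hat\beta+1)\hat\omega}{\hat\beta\hat cm}\Big\}^{1/(\hat\beta+1)},\qquad \varphi(p)=\frac{\hat\beta+1}{\hat\beta\hat h}\Big\{1-\Big(\frac{1-p}{\hat h}\Big)^{\hat\beta}\Big\}_+ .$$
If one of $\hat\beta,\hat c,\hat\omega$ is undefined or not positive, or if $\hat h>\eta$, use $\varphi=\mathbf 1_{(\lambda,1]}/\eta$ instead.

4. Apply BH($\min\{a_0,\alpha/\hat\pi(\varphi)\}$).

**Theorem 4.** *This procedure is strongly valid for every $m\ge7$. In every model satisfying (R), (C) and (P), it has $\mathcal L_m=O(D_m)$. If in addition $\pi_0=\bar\pi$, then $\mathcal L_m/D_m\to1$.*

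The last restriction arises because $\omega$ depends on $\pi_0$, which the data cannot separate from $\bar\pi$.

Some regularity such as (P) is necessary, and we can say how much is lost without it. Let $N(w)=\#\{i:P_i>1-w\}$, $h=m^{-1/3}$ and $\ell=1+4\sqrt{\log m}$. Define
$$\tilde\pi=\frac{1+1/m}{m}\min\Big\{\frac{1+N(h)}{h},\ \min_w\frac{(\sqrt{N(w)}+\ell)^2}{w}\Big\}, \tag{8}$$
where $w$ runs over the values $2^{-j}h\ge1/(2m)$, $j=0,1,\dots$. This combines one Storey estimator with a minimum of upper confidence bounds, in the spirit of min-Storey.

**Theorem 5.** *Let $\kappa=0$.*

*(a) For every sequence of valid procedures, there is a fixed model satisfying (R), (C) and $\pi_0=\bar\pi$ in which $\limsup_m\mathcal L_m/(m^{1/3}D_m)>0$.*

*(b) BH($\alpha/\tilde\pi$) is strongly valid for $m\ge3$. It has $\mathcal L_m=O(m^{1/3}\sqrt{\log m}\,D_m)$ in every model satisfying (R) and (C).*

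The cost of adaptation is thus polynomial. A similar phenomenon is known for cumulative regret in bandit problems (Locatelli and Carpentier, 2018).

## 6 EXAMPLES

For $\kappa=0$, write $\Pi(a)$ for the value of $u$ at the positive root of $t=aF(t)$. Then $\Pi'(a)=(f-\pi_0)F/(1-af)$, and (3), evaluated at $a$, gives $-a^2\Pi''(a)/2$.

**Two-sided t-tests.** Let the non-zero effects have any distribution, with $\pi_0<1$. Then $f$ is a power series with positive coefficients in $\mathsf t^2/(\nu+\mathsf t^2)$, where $\mathsf t$ is the statistic and $\nu$ its degrees of freedom. Hence (P) holds with $\beta=\delta=2$, and (R) holds as soon as $f(0+)>1/a_*$. Under (C), the smallest loss has order $m^{1/3}$ and the best transformation is asymptotically a parabola. A valid plug-in procedure with mean square error $O(m^{-4/5})$ loses at least order $m^{3/5}$.

**The beta-uniform model** (Pounds and Morris, 2003). Let $f(p)=\pi_0+(1-\pi_0)\gamma p^{\gamma-1}$, with $\gamma<1/2$ and $\pi_0<1$, and put $k=\gamma/(1-\gamma)$. Then $\Pi(a)$ is proportional to $\{a/(1-\pi_0a)\}^k$, and $\Pi''$ has the sign of $k-1+2\pi_0a$. The curve is first concave, then possibly convex, and $\Pi'(0+)=\infty$. So for small $\alpha$ its tangent at $a_*$ passes above the endpoint $a=1$, and (C) holds with $\kappa=0$. Here $\beta=1$, and the smallest loss has order $m^{1/2}$.

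**Normal tests with a common shift $\mu$.** Let $\alpha<\pi_0<1$. The function $f-\pi_0$ is proportional to $\cosh(\mu z)$ for two-sided tests and to $\exp(\mu z)$ for one-sided tests, where $z$ is the critical value. Fix a small $d>0$ and let $\mu\to\infty$.

- Since $|f'|/(f-\pi_0)\to\infty$ near $t_*$, formula (3) gives $\Pi''<0$ on $[a_*-d,a_*+d]$.
- Uniformly for $a\ge a_*+d$, we have $\Pi'(a)=o(\Pi'(a_*))$.
- Since $\Pi'(a_*-d/2)/\Pi'(a_*)\to\infty$, we eventually have $\Pi(a_*-d)<u_*-A$.

Thus (C) holds with $\kappa=0$ for all large $\mu$. Two-sided tests again have $\beta=2$. For one-sided tests, the set $\{\Delta<\theta\}$ has length $\exp\{-(1+o(1))\log^2\theta/(2\mu^2)\}$ as $\theta\to0$. Since $D_m$ has the order of $m\theta_m$, equation (6) gives
$$\mathcal L_m^*=m\exp\{-(1+o(1))\,\mu\sqrt{2\log m}\}.$$

## 7 DISCUSSION

Under (R) and (C), averaging transformed P-values is asymptotically optimal among all valid procedures. The exchange rate between bias and variance is set by the slope and curvature of the power curve.

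Most of the gain comes from the bandwidth. By Lemma 4 below, the best Storey transformation under the power law exceeds (7) by the factor $(2\beta+1)2^{-\beta/(\beta+1)}/(\beta+1)$, which is about 1.05 for $\beta=2$.

The results have limits. The power statements are asymptotic, for a fixed model with independent P-values, and we report no simulations. The lower bounds concern procedures valid for all non-increasing alternatives, so they do not restrict methods that rely on a parametric alternative. Finally, the gain is in expectation. The optimal procedure produces a more variable list than one tuned by mean square error, and Theorem 3 shows that this is unavoidable.

## APPENDIX

Constants $C$ and $c_1>0$ may change from line to line. They depend on the model, $\alpha$ and $\kappa$, and never on $m$. We write $P^i$ for the sample with $P_i$ replaced by 0, and $m_0$ for the number of true nulls.

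### 8.1 Proof of Theorem 1

Let $U_1,U_2,\dots$ be independent uniform variables and $\Sigma_k=\sum_{j\le k}\varphi(U_j)$. Symmetry, followed by Jensen's inequality for the probability density $\varphi$, gives
$$1\ge\Pr(\Sigma_k>0)=kE\int_{\{\varphi>0\}}\frac{\varphi(w)\,dw}{\varphi(w)+\Sigma_{k-1}}\ge kE\frac1{\|\varphi\|^2+\Sigma_{k-1}}. \tag{9}$$

We use Theorem 11 of Blanchard and Roquain (2009). It states that, for independent P-values, BH($\alpha/\hat\pi$) has FDR at most $\alpha$ if $\hat\pi$ is non-decreasing in each P-value and
$$E\frac1{m\hat\pi(P^i)}\le\frac1{m_0}\quad\text{for every true null }i. \tag{10}$$
Condition on the non-null P-values and drop their contribution to (4). Then (9) with $k=m_0$ gives (10), which proves (a).

For (b) we use a leave-one-out identity of a standard kind (cf. Benjamini et al., 2006).

**Lemma 1.** *Suppose that a data-dependent level $\hat a\in[0,1]$ does not change when a P-value is moved within $[0,\hat t]$, where $\hat t$ is the threshold of BH($\hat a$). Then, with the other P-values held fixed,*
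$$\int_0^1\frac{\mathbf 1\{P_i\le\hat t\}}{\max(R,1)}\,dP_i=\frac{\hat a(P^i)}m .$$

*Proof.* Such a move leaves $\hat a$ unchanged, and also $\hat F$ on $[\hat t,1]$. It therefore leaves $\hat t$ and $R$ unchanged. Apply this to the moves from $P_i$ to 0 and from 0 to $P_i$. It shows that $i$ is rejected exactly when $P_i\le\hat t(P^i)$, and that $R=R(P^i)$ in that case. The integral is thus $\hat t(P^i)/R(P^i)=\hat a(P^i)/m$. ∎

In (b) we have $\hat t\le\hat\tau\le\lambda$, so Lemma 1 applies. It bounds the FDR by the sum over true nulls of $\alpha E[1/(m\hat\pi(\varphi))]$, evaluated at $P^i$. It remains to check (10).

In the sample $P^i$, condition on the non-null P-values and on the null P-values not exceeding $\lambda$. This fixes $\varphi$, and the remaining $N_0$ null P-values are independent and uniform on $(\lambda,1]$. Apply (9) to the transformation $w\mapsto(1-\lambda)\varphi(\lambda+(1-\lambda)w)$. The conditional expectation in (10) is then at most $(1-\lambda)/(1+N_0)$. As $N_0$ is binomial with parameters $m_0-1$ and $1-\lambda$, the mean of this bound is at most $1/m_0$. ∎

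### 8.2 Expansion of the power

Let $K=\sup|\hat F-F|$. We have $\Pr(K>y)\le2\exp(-2my^2)$ (Massart, 1990), so $EK^2\le1/m$. For a rejection set $\mathcal R$, define
$$\rho=\frac Rm,\qquad T=\frac1m\sum_{i\in\mathcal R}\frac1{f(P_i)},\qquad X=\rho-\pi_0T-\kappa(\rho-r_*)^2,\qquad Y=\frac{T}{a_*\rho}-1,$$
with $Y=-1$ if $\mathcal R$ is empty. All four quantities are bounded. Since $\Pr(H_i=0\mid P_i)=\pi_0/f(P_i)$,
$$\mathcal L_m=m(u_*-EX).$$

**Lemma 2.** *Assume (R). There is a random variable $\xi$, with $E\xi=0$ and $|\xi|\le CK$, for which the following hold.*

*(i) The set $\{i:P_i\le t\}$ has $\rho=F(t)+O(K)$ and $T=t+O(K)$. For fixed $t_0>0$, uniformly for $t\ge t_0$ and small $K$,*
$$Y=x(t)+O(K),\qquad X-AY=J(t)+\xi+O(K|t-t_*|+K^2).$$

*(ii) Let $a\in[0,1]$ and $\hat x=a/a_*-1$. For BH($a$) and every $\varepsilon>0$,*
$$|\rho-r_*|+|X-u_*|\le C(|\hat x|+K),$$
$$|X-AY-u_*-\xi+B\hat x^2|\le\varepsilon\hat x^2+C_\varepsilon(|\hat x|^3+K^2).$$

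*Proof.* (i) We have $T-t=\int_{[0,t]}f^{-1}\,d(\hat F-F)$. The function $1/f$ is monotone and bounded, so integration by parts gives $T-t=O(K)$. The statement on $Y$ follows.

Write $X-AY=\Psi(\rho,T)$. The function $\Psi$ is smooth for $\rho>0$, and $J(t)=\Psi(F(t),t)$. Put $\psi=\partial_1\Psi(r_*,t_*)+\partial_2\Psi(r_*,t_*)/f$. Taylor's formula gives
$$X-AY=J(t)+\int_{[0,t]}\psi\,d(\hat F-F)+O(K|t-t_*|+K^2).$$
Let $\xi$ be this integral at $t=t_*$. By (2), $J'(t_*)=0$, that is, $\psi(t_*)=0$. The function $\psi$ is monotone, bounded and Lipschitz near $t_*$. Its supremum norm and its variation between $t_*$ and $t$ are therefore $O(|t-t_*|)$. Integrating by parts, the integral differs from $\xi$ by $O(K|t-t_*|)$.

(ii) By boundedness, it suffices to treat small $|\hat x|+K$. The function $aF(t)-t$ is concave and has a root $t(a)$ near $t_*$. Its slope is at most $-c_1$ on a fixed neighbourhood of $t_*$, and hence also to the right of that neighbourhood. So it is at least $K$ at $t(a)-K/c_1$, and below $-K$ beyond $t(a)+K/c_1$.

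It follows that $|\hat t-t(a)|\le K/c_1$ and $x(\hat t)=\hat x+O(K)$. Both bounds now follow from (i) and (2). ∎

Suppose that the level satisfies Lemma 1 and is symmetric in the P-values. The weight $1/f$ in $T$ cancels the density of $P_i$, so
$$EY=E\hat a(P^1)/a_*-1. \tag{11}$$
For the oracle, $\hat x=0$ and $EY=0$. Lemma 2(ii) then gives $\mathcal L_m=O(1)$.

### 8.3 Proof of the lower bound in Theorem 2

For $\theta\ge0$, let $Y_\theta$ be defined like $Y$, with $f$ replaced by $f_\theta=\max(f,\bar\pi+\theta)$. Then $Y_\theta\ge-1$ and $|Y_\theta-Y|\le C\theta$.

**Lemma 3.** *Assume (R). Almost surely, the following hold for all sufficiently small $\theta$, all $\zeta\ge-1$ and all rejection sets, with constants independent of these. Put $Q=X-A(1+\zeta)Y_\theta-u_*-\xi$.*

*(i) $Q\le C\{(\rho-r_*)^2+K^2+|\zeta|(|\rho-r_*|+K)\}$.*

*(ii) Under (C), for every $\varepsilon>0$, with constants and range of $\theta$ depending on $\varepsilon$,*
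$$Q\le(1+\varepsilon)\frac{A^2}{4B}\zeta^2-c_1(\rho-r_*)^2+C(|\zeta|^3+K^2).$$

*Proof.* Among sets of a given size, the one formed by the smallest P-values maximizes $X$ and minimizes $Y_\theta$. We may therefore take $\mathcal R=\{i:P_i\le t\}$. We always have $Q\le C(1+|\zeta|)$. For $t$ near $t_*$ and small $\theta$, we have $Y_\theta=Y$.

(i) The bound $Q\le C(1+|\zeta|)$ suffices unless $|\rho-r_*|+K$ is small. In that case $|t-t_*|\le C(|\rho-r_*|+K)$. The claim then follows from Lemma 2(i), since $x(t)=O(|t-t_*|)$ and $J(t)-u_*=O(|t-t_*|^2)$.

(ii) The bound $Q\le C(1+|\zeta|)$ suffices unless $|\zeta|+K$ is small. Fix a small $\varepsilon'>0$, and a small open neighbourhood $I$ of $t_*$ on which $J\le u_*-(B-\varepsilon')x^2$. By (C) and compactness, there are $t_0,\gamma>0$ such that
$$u+A\le u_*-\gamma\ \text{ on }[0,t_0],\qquad J\le u_*-\gamma\ \text{ on }[t_0,1]\setminus I.$$

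For $t\notin I$ we get $Q\le-\gamma+C(|\zeta|+K+\theta)\le-\gamma/2$, using $Y_\theta\ge-1$ when $t\le t_0$. This proves the claim for such $t$.

For $t\in I$, write $x=x(t)$. Lemma 2(i) gives
$$Q\le-(B-\varepsilon')x^2-A\zeta x+C(K|x|+K|\zeta|+K^2).$$
We also have $(\rho-r_*)^2\le C(x^2+K^2)$. Hence
$$Q\le-(B-3\varepsilon')x^2-A\zeta x+\varepsilon'\zeta^2-c_1(\rho-r_*)^2+CK^2 .$$
Maximizing over $x$ and taking $\varepsilon'$ small completes the proof. ∎

**The competing model.** Let $d=(\theta-\Delta)_+$, $Z=1+\int d$ and $g=f_\theta/Z$. For small $\theta$, the pair $((\bar\pi+\theta)/Z,\,g)$ is a model. In it, the posterior null probability is $(\bar\pi+\theta)/f_\theta$, so the FDR equals $(\bar\pi+\theta)a_*E_g(1+Y_\theta)$.

Let $\Lambda=\prod_i g(P_i)/f(P_i)$. Validity gives $E[\Lambda Y_\theta]\le-\theta/(\bar\pi+\theta)$. Taking $\zeta=\Lambda-1$ in the definition of $Q$, we obtain
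$$\frac{\mathcal L_m}m\ge\frac{A\theta}{\bar\pi+\theta}-EQ. \tag{12}$$

The variable $y=g(P_1)/f(P_1)-1=\{d(P_1)/f(P_1)-\int d\}/Z$ has mean zero and satisfies $|y|\le\theta/\bar\pi$. Moreover,
$$\chi^2:=Ey^2\le\frac1{\bar\pi}\int d^2,\qquad E\zeta^2=(1+\chi^2)^m-1. \tag{13}$$

With $\theta=0$ we have $\zeta=0$. So under (C), every valid procedure satisfies
$$\mathcal L_m\ge c_1mE(\rho-r_*)^2-C. \tag{14}$$

**The minimization in (5).** The function $\theta\mapsto\int(\theta-\Delta)_+$ increases strictly and continuously from 0. Thus $\theta_m$ is well defined and tends to 0. Take $\theta=\theta_m$ from now on. For every transformation,
$$Am\int\varphi\Delta+B\|\varphi\|^2\ge Am\theta_m+\int(B\varphi^2-Amd\,\varphi)\ge Am\theta_m-B\|\varphi_m\|^2,$$
with equality at $\varphi_m=md/\omega$. Since $\|\varphi_m\|^2\le\sup\varphi_m=m\theta_m/\omega$,
$$\bar\pi D_m=Am\theta_m-B\|\varphi_m\|^2\in[Am\theta_m/2,\ Am\theta_m]. \tag{15}$$

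Let $w_m$ be the length of $\{\Delta<\theta_m\}$. By (6), $m\theta_mw_m\ge\omega$. If $f$ is not constant near 1, then $w_m\to0$ and hence $D_m\to\infty$. If $f$ is constant near 1, a fixed $\varphi$ supported there shows that $D_m$ is bounded.

**Conclusion.** By (13), $m\chi^2\le\omega^2\|\varphi_m\|^2/(m\bar\pi)=O(\theta_m)$. For $k\le4$ we have $E(1+y)^k=1+\binom k2\chi^2+O(\theta_m\chi^2)$, and so
$$E\Lambda^k=1+\binom k2m\chi^2+O(\theta_m^2).$$
In the expansion of $E(\Lambda-1)^4$, the terms in $m\chi^2$ cancel because $6-12+6=0$. Hence $E\zeta^4=O(\theta_m^2)$ and $E|\zeta|^3=o(\theta_m)$.

Now use (12), Lemma 3(ii) and the identity $A^2\omega^2/(4B)=B$. Uniformly over valid procedures,
$$\mathcal L_m\ge\frac{Am\theta_m-(1+\varepsilon)B\|\varphi_m\|^2}{\bar\pi}-o(m\theta_m)-C_\varepsilon .$$
By (15), this gives the lower bounds in (a) and (b). ∎

### 8.4 Proof of Theorem 3

Fix $\varepsilon\in(0,1]$, and take $h=\varepsilon/(mv_m)$ and $\theta=ch^\beta$. For large $m$, the set $\{\Delta<\theta\}$ has length at most $2h$. By (13), $m\chi^2\le C\varepsilon\theta^2/v_m$.

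The lower bound on $v_m$ gives $\theta^2/v_m\le c^2$. Hence $m\chi^2$ is bounded and $E\zeta^2\le C\varepsilon\theta^2/v_m$. Since $v_m\ge1/m$, (12), Lemma 3(i) and the Cauchy–Schwarz inequality give
$$\frac{\mathcal L_m}{m}\ge\frac{A\theta}{\bar\pi+\theta}-C\sqrt\varepsilon\,\theta-Cv_m .$$
The upper bound on $v_m$ means that $v_m=o(\theta)$. A small $\varepsilon$ therefore proves the first claim.

For the second claim, levels above 1 act like level 1, and $|\min(1,\alpha/\hat\pi)-a_*|\le C|\hat\pi-\bar\pi|$. By Lemma 2(ii), the first claim applies with $v_m$ a large multiple of $m^{-2\beta/(2\beta+1)}$. ∎

### 8.5 Proof of the upper bound in Theorem 2, and of Theorem 4

**Lemma 4.** *Assume (R), and consider procedures as in Theorem 1(b), with $\lambda=\lambda_m$. Let $\vartheta_m>0$, $\varepsilon_m\in(0,1]$ and $b_m,c_m\ge0$ be numbers with $\vartheta_m=o(\varepsilon_m^6)$ and $b_m+c_m/m=O(\vartheta_m)$. Suppose that, uniformly on the event $\mathcal E=\{\sup_{t\le\lambda}|\hat F(t)-F(t)|\le m^{-1/3}\}$,*
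$$a_0\ge a_*(1+\varepsilon_m),\qquad \int\varphi\Delta=b_m+o(\vartheta_m),\qquad \|\varphi\|^2=c_m+o(m\vartheta_m),$$
*and also that $\sup\varphi=O(m\vartheta_m)$ and $\Delta=o(1)$ on $\{\varphi>0\}$. Then*
$$\mathcal L_m=\frac{Amb_m+Bc_m}{\bar\pi}+o(m\vartheta_m)+O\Big(\frac1{1-\lambda}\Big).$$
*The same holds if $\hat\pi(\varphi)$ is multiplied by $1+1/m$.*

*Proof.* Let $\hat x=\hat a/a_*-1$, where $\hat a$ is the level used. By Lemma 2(ii) and (11), for every $\varepsilon>0$,
$$\Big|\frac{\mathcal L_m}m+AE\hat x(P^1)-BE\hat x^2\Big|\le\varepsilon E\hat x^2+C_\varepsilon\Big(E|\hat x|^3+\frac1m\Big). \tag{16}$$
The following calculations hold both for the sample $P$ and for $P^1$. In either case $\Pr(\mathcal E^c)=O(m^{-2})$ and $\hat x$ is bounded.

Put
$$z=\frac{\hat\pi(\varphi)}{\bar\pi}-1,\qquad q=1-F(\lambda),\qquad W=\frac{\#\{i:P_i>\lambda\}}{mq}.$$
Since $\sup\varphi\ge1/(1-\lambda)$ and $q\ge\bar\pi(1-\lambda)$, we have $1/(mq)=O(\vartheta_m)$. The binomial moments give $EW=1+O(1/m)$, $E(W-1)^2=O(1/(mq))$ and $E(W-1)^4=O(\vartheta_m^2)$.

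Condition on the restriction of $\hat F$ to $[0,\lambda]$. The P-values above $\lambda$ are then independent with density $f/q$. Hence
$$E(z\mid\cdot)=W-1+\frac{W\int\varphi\Delta+\|\varphi\|^2/m}{\bar\pi},\qquad \operatorname{Var}(z\mid\cdot)=\frac{W}{m\bar\pi^2}\Big\{\int\varphi^2f-\frac{(\int\varphi f)^2}{q}\Big\}.$$
On $\mathcal E$, each summand of $z$ is $O(\vartheta_m)$, so the conditional fourth central moment is $O(\vartheta_m^2(W^2+W))$. Write $\approx$ for equality up to $o(\vartheta_m)+O(1/(mq))$. We obtain
$$E[z\mathbf 1_{\mathcal E}]\approx\frac{b_m+c_m/m}{\bar\pi},\qquad E[z^2\mathbf 1_{\mathcal E}]\approx\frac{c_m}{m\bar\pi},\qquad E[z^4\mathbf 1_{\mathcal E}]=O(\vartheta_m^2).$$
Multiplying $\hat\pi(\varphi)$ by $1+1/m$ does not affect these relations.

On $\mathcal E$, if $z\ge-\varepsilon_m/2$ the cap $a_0$ is inactive, and $\hat x=-z/(1+z)$. Otherwise $\hat x$ and $z$ are bounded and $|z|^3/\varepsilon_m^3\ge1/8$. In both cases,
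$$|\hat x+z-z^2|+|\hat x^2-z^2|+|\hat x|^3\le C|z|^3/\varepsilon_m^3 .$$
The right side has expectation $O(\vartheta_m^{3/2}/\varepsilon_m^3)=o(\vartheta_m)$ on $\mathcal E$. Therefore
$$-E\hat x(P^1)\approx \frac{b_m}{\bar\pi},\qquad E\hat x^2\approx\frac{c_m}{m\bar\pi},\qquad E|\hat x|^3\approx0.$$
Substitute these in (16) and let $\varepsilon\to0$. ∎

**End of the proof of Theorem 2.** In case (a), choose $\lambda>a_*$ with $\Delta=0$ on $(\lambda,1]$. Apply Lemma 4 with $a_0=\lambda$, $\varphi=\mathbf 1_{(\lambda,1]}/(1-\lambda)$ and $\vartheta_m=1/m$. It gives $\mathcal L_m=O(1)$.

In case (b), $\varphi_m$ vanishes on $[0,\lambda]$ for large $m$. Lemma 4, with $\vartheta_m=\theta_m$ and constant $\varepsilon_m$, gives $\mathcal L_m=D_m+o(D_m)$.

For (c), write $\theta_m=ch_m^\beta$. Then
$$\int d\sim\frac{\beta\,\theta_mh_m}{\beta+1},\qquad \int d^2\sim\frac{2\beta^2\theta_m^2h_m}{(\beta+1)(2\beta+1)}.$$
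So $h_m^{\beta+1}\sim(\beta+1)\omega/(\beta cm)$ and $B\|\varphi_m\|^2\sim Am\theta_m\beta/(2\beta+1)$. Formula (7) follows from (15). ∎

**Proof of Theorem 4.** Steps 1–3 use $\hat F$ only on $[0,\lambda]$. Moving a P-value within $[0,\hat\tau]\subset[0,1-4\eta]$ leaves $\hat F$ unchanged on $[\hat\tau,1]$. It thus leaves unchanged, in turn, the $S_j$, $a_0$, $\hat\tau$ and $\varphi$. Theorem 1(b) gives strong validity.

Every power of $\eta$ is $o(1/\log m)$ and is much larger than $m^{-1/3}$. On $\mathcal E$, condition (P) therefore gives
$$S_j=\bar\pi+\frac{c(2^j\eta)^\beta}{\beta+1}\{1+O(\eta^\delta)\}.$$
Hence $\hat\beta=\beta+o(1/\log m)$, $\hat c\to c$ and $a_0\to a_*$. Also $a_0\ge a_*\{1+1/(2\log m)\}$ for large $m$.

On $\mathcal E$ we have $K\to0$, because $F(\lambda)\to1$. The proof of Lemma 2(ii) gives $\hat\tau\to t_*$, and the two difference quotients converge to $f(t_*)$ and $f'(t_*)$. Thus $\hat\omega\to\bar\omega$, the value of $2B/A$ with $\pi_0$ replaced by $\bar\pi$.

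Both $1/A$ and $(1-a_*\pi_0)/(f(t_*)-\pi_0)$ increase with $\pi_0$, the latter because $s<1$. By (3), $\bar\omega\ge\omega>0$. Put $k=\bar\omega/\omega$. Uniformly on $\mathcal E$, we have $\hat h\sim k^{1/(\beta+1)}h_m$, and
$$\int\varphi\Delta\sim\frac{c\hat h^\beta}{2\beta+1},\qquad \|\varphi\|^2\sim\frac{2(\beta+1)}{(2\beta+1)\hat h},\qquad \sup\varphi=O(1/\hat h).$$

Apply Lemma 4 with $\vartheta_m=m^{-\beta/(\beta+1)}$ and $\varepsilon_m=1/(2\log m)$. Since $1/\eta=o(D_m)$,
$$\frac{\mathcal L_m}{D_m}\to\frac{k^{\beta/(\beta+1)}+\beta k^{-1/(\beta+1)}}{\beta+1}.$$
This limit is finite, and it equals 1 when $\pi_0=\bar\pi$. ∎

### 8.6 Proof of Theorem 5(a)

**A bound through the length of the list.** For every rejection set,
$$X\le\Big(1-\frac{\pi_0}{f(t_*)}\Big)\rho+\frac{\pi_0}m\sum_{i=1}^m\Big(\frac1{f(t_*)}-\frac1{f(P_i)}\Big)_+ .$$
The last term has mean $\pi_0\{r_*/f(t_*)-t_*\}$. Therefore
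$$\mathcal L_m\ge m\Big(1-\frac{\pi_0}{f(t_*)}\Big)(r_*-E\rho). \tag{17}$$

**A family of models.** Fix $\pi_0\in(\alpha,1)$, and let
$$f^{(0)}(p)=\pi_0+2(1-\pi_0)(t_1-p)_+/t_1^2,$$
where $t_1<1$ is slightly larger than $a_*(1-\pi_0)/(1-\alpha)$. As $t_1$ decreases to this value, we have $t_*<t_1$, $t_1-t_*\to0$, $A\to0$ and $u_*\to1-\pi_0$.

By (3), the power curve is strictly concave over a fixed range of thresholds to the left of $t_1$. It is constant beyond $t_1$. Further to the left it stays a fixed distance below $1-\pi_0$. So (R) and (C) hold for a suitable $t_1$.

Consider the densities $(f^{(0)}-\sigma)/(1-\int\sigma)$, where $\sigma\ge0$ is non-decreasing, left-continuous and zero on $[0,t_1]$. For each, take the null proportion equal to the value at 1. As $\sup\sigma\to0$, the functions $u$ and $x$ converge to those of $f^{(0)}$ uniformly, and in $C^2$ near $t_*$. Hence for $\sup\sigma\le\sigma_0$, with $\sigma_0$ small, all these models satisfy (R) and (C). Their constants $\bar\pi,t_*,s,A,B$ are close to those of $f^{(0)}$.

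**One perturbation.** Let $f$ be a member of the family that is constant near 1 and has $\sup\sigma<\sigma_0$. Its $D_m$ is bounded. If $\limsup\mathcal L_m(f)/m^{1/3}>0$, the proof is finished. Otherwise (14) gives $E_f(\rho-r_*)^2=o(m^{-2/3})$.

In that case put $h=m^{-1/3}$ and
$$\tilde f=\frac{f-h\mathbf 1_{(1-h,1]}}{1-h^2}.$$
For large $m$ this is again a member of the family. Its chi-square divergence from $f$ is $O(h^3)=O(1/m)$, so the likelihood ratio of the whole sample has a bounded second moment. By Cauchy–Schwarz, $E_{\tilde f}\rho\le r_*+o(h)$.

The oracle threshold of $\tilde f$ solves $t=\alpha F(t)/(\bar\pi-h)$. Its limiting rejection fraction is therefore at least $r_*+c_1h$. Applying (17) to $\tilde f$ gives
$$\mathcal L_m(\tilde f)\ge c_1m^{2/3}$$
for all large $m$, with $c_1$ uniform over the family.

**Iteration.** Starting from $f^{(0)}$, repeat this step at sample sizes $m_1<m_2<\cdots$, and put $h_j=m_j^{-1/3}$. If the first alternative ever occurs, we are done.

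Otherwise, note that for fixed $m$ the loss is continuous in $\sigma$ for the supremum norm. We can therefore make the $m_j$ grow so fast that three conditions hold:

- $\sum_jh_j<\sigma_0$;
- $m_k\sum_{j>k}h_j\le1$ for every $k$;
- the perturbations after the $k$th change $\mathcal L_{m_k}$ by at most 1 in total.

The limiting density belongs to the family and has $\mathcal L_{m_k}\ge c_1m_k^{2/3}-1$. Taking $\varphi=\mathbf 1_{(1-h_k,1]}/h_k$ in (5) shows that it has $D_{m_k}\le Cm_k^{1/3}$. ∎

### 8.7 Proof of Theorem 5(b)

**Validity.** The estimator (8) is non-decreasing in each P-value. It suffices to check (10) with $N(w)$ replaced by the count $N_0(w)$ among the other $n=m_0-1$ null P-values.

For a binomial variable $N$ with mean $nw$, each of the events $\sqrt N\ge\sqrt{nw}+y$ and $\sqrt N\le\sqrt{nw}-y$ has probability at most $\exp(-y^2)$ (Okamoto, 1958). Take $y=2\sqrt{\log m}$, so that $\ell=2y+1$. Outside an event of probability at most $(2m+1)m^{-4}$, every $w$ in the grid satisfies
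$$\frac{\sqrt{N_0(w)}+\ell}{\sqrt w}\ge\sqrt n+\frac{y+1}{\sqrt h}\ge\sqrt{\frac{1+N_0(h)}h}.$$
The minimum in (8) is then its first term, whose reciprocal has mean at most $1/m_0$.

On the exceptional event the minimum is at least 1. The mean of its reciprocal is thus at most
$$\frac1{m_0}+\frac{2m+1}{m^4}\le\frac{1+1/m}{m_0}$$
for $m\ge3$. This proves (10).

**Loss.** With $\kappa=0$, raising the level cannot increase the loss. We may therefore compare with any single term of (8), or with a capped version of it. Recall that $w_m$ is the length of $\{\Delta<\theta_m\}$, that $m\theta_mw_m\ge\omega$, and that $D_m$ has the order of $m\theta_m$. Also $D_m\ge B/\bar\pi$, because $\|\varphi\|^2\ge1$.

Suppose first that $w_m\ge h$. Apply Lemma 4 with $a_0=\lambda=1-h$, $\varphi=\mathbf 1_{(1-h,1]}/h$ and $\vartheta_m=\theta_m+1/(mh)$. It gives
$$\mathcal L_m\le C(m\theta_m+1/h)\le Cm^{1/3}D_m .$$

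Suppose now that $w_m<h$. Then $\theta_m\ge\omega m^{-2/3}$. For large $m$ the grid contains a point $w\in[w_m/2,w_m]$, and $1/(mw)\le C\theta_m$. The corresponding term
$$\hat\pi_w=(1+1/m)\frac{(\sqrt{N(w)}+\ell)^2}{mw}$$
satisfies $E(\hat\pi_w-\bar\pi)_+\le C(\ell\sqrt{\theta_m}+\ell^2\theta_m)$. Lemma 2(ii), at the level $\min(a_*,\alpha/\hat\pi_w)$, then gives
$$\mathcal L_m\le Cm\big(\ell\sqrt{\theta_m}+\ell^2\theta_m+m^{-1/2}\big)\le Cm^{1/3}\sqrt{\log m}\,D_m .\qquad∎$$
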